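# A LOWER BOUND FOR SIMULTANEOUS AUGMENTATION IN RANDOM ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

The revised assignment algorithm of Desler and Hakimi augments along many disjoint least-weight paths after each labeling. Their experiments suggested that it makes about $n^{2.5}$ comparisons on random $n$ by $n$ problems. This paper proves lower bounds for independent uniform or exponential weights, when the paths are selected by index, by label, or by any rule using only these data and the assignments found so far. With probability tending to one, the algorithm needs $\Omega(n^{1/3}/\ln^6 n)$ labelings. If the labels are computed by full sweeps of the graph, it needs $\Omega(n^{8/3}/\ln^6 n)$ comparisons, even when every label that is still correct is reused. The proof shows that distance functions in a random assignment problem nearly coincide up to additive constants, simultaneously in all nearly complete subproblems.

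Let $G$ be the complete bipartite graph on a set $X$ of $n$ *workers* and a set $Y$ of $n$ *jobs*, and let $w(x,y)=w(y,x)$ be the weight of the branch joining $x$ and $y$. We consider subgraphs $g$ in which every job has degree one. A worker is *over-exposed* if it holds at least two jobs in $g$, and *under-exposed* if it holds none. The directed graph $G|g$ has the branches of $g$ directed from $X$ to $Y$ with their weights negated, and the other branches directed from $Y$ to $X$. To *augment* along a directed path is to replace $g$ by its symmetric difference with the path.

DESLER AND HAKIMI[1] find a least-cost assignment by augmenting along least-weight paths from over-exposed to under-exposed workers. The paths come from the labeling process of FORD AND FULKERSON.[2] The revised algorithm of reference 1 makes two economies: one labeling serves for many branch-disjoint paths, and undisturbed labels are kept for the next labeling. On random problems with $10\le n\le 50$ and integer weights below 1000, they counted roughly $n^{2.5}$ comparisons, and they expected this exponent to govern the time for large $n$. We ask how much the two economies can save.

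For unweighted matching, simultaneous augmentation saves a great deal. The method of HOPCROFT AND KARP[3] needs $O(\sqrt n)$ phases, and MOTWANI[4] showed that $O(\ln n)$ suffice on random graphs of sufficient density. In the weighted case, EDMONDS AND KARP[5] and TOMIZAWA[6] reduced the cost of a labeling to $O(n^2)$, and KARP[7] solved random problems in expected time $O(n^2\ln n)$, one path at a time. Simultaneous augmentations reappear in parallel methods such as that of BERTSEKAS AND CASTAÑÓN.[8] The lower bounds of MACHOL AND WIEN[9] and of BRUNSCH ET AL.[10] for related methods concern specially constructed problems, or perturbations of them. We know of no earlier lower bound on the number of labelings of the revised algorithm for random weights.

Section I states the bounds, and Section II collects elementary properties of the labels. Section III proves the statement about distance functions. Its starting point, a change of variables under which the gaps between dual variables become independent exponentials, is due to MORDANT;[11] a version for exponential weights is used by D'AMBROSIO.[12] What we add is an estimate strong enough to hold for every subproblem that the algorithm might leave for its last cycles. Sections IV and V count labelings and sweeps for exponential weights, and Section VI transfers the results to uniform weights.

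## I. THE ALGORITHM AND THE LOWER BOUNDS

WE WRITE $O_t$ and $U_t$ for the sets of over-exposed and under-exposed workers of a subgraph $g_t$. For the assignment problem, the revised algorithm takes the following form.

**Algorithm**

*Step 1.* Give each job to its cheapest worker. Call the result $g_0$, and set $t=0$.

*Step 2 (labeling).* Stop if $U_t$ is empty. Otherwise find, for every vertex $v$, a least-weight directed path $P_t(v)$ from $O_t$ to $v$ in $G|g_t$. Its weight is the *label* $a_t(v)$.

*Step 3.* List the workers $u\in U_t$. Going down the list, augment along $P_t(u)$ if it shares no branch with the path of an earlier worker and its initial vertex is still over-exposed. Call the result $g_{t+1}$, increase $t$ by one, and return to Step 2.

Steps 2 and 3 form *cycle* $t$. A rule for making the list is *admissible* if the list is a measurable function of $g_0,\dots,g_t$ and the labels $a_t(u)$, $u\in U_t$. Listing by index and listing by label are both admissible.

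One way to carry out Step 2 is by *sweeps*, the alternating steps counted in Section III of reference 1. A sweep lowers the tentative labels of the jobs by examining every branch directed into $Y$, and then those of the workers by examining every branch directed into $X$. It makes $n^2$ comparisons. The tentative labels start at zero on $O_t$ and at infinity elsewhere, except that any old label $a_{t-1}(v)$ may be *reused* if it is still the weight of a path from $O_t$ to $v$. This covers the reuse in Step 5 of the revised algorithm, where we understand that the path of a retained label must still begin at an over-exposed vertex.

*Example.* Take $w(x_i,y_j)=ij$, essentially the matrix of Machol and Wien, and list by index. Then $g_t$ gives $y_t,\dots,y_1$ to $x_2,\dots,x_{t+1}$ and all other jobs to $x_1$. Indeed, by the rearrangement inequality, the path to each $u\in U_t$ is $x_1,y_{t+1},x_2,y_t,\dots,x_{t+1},y_1,u$. These paths share their first branch, so $n-1$ labelings are needed.

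Our main result says that the last cycles on a random problem behave almost as badly as this example. "With high probability" means with probability tending to one as $n\to\infty$.

**THEOREM 1.** *Let the weights be independent, and either all uniform on $[0,1]$ or all exponential with mean one. There is a constant $c>0$ such that, for any admissible rule, the following hold with high probability.*

(a) *Every cycle that begins with at most $n^{1/3}/\ln^3 n$ under-exposed workers makes at most $30\ln n$ augmentations.*

(b) *The algorithm makes at least $cn^{1/3}/\ln^6 n$ labelings.*

(c) *If Step 2 is carried out by sweeps, with or without reuse of labels, the algorithm makes at least $cn^{2/3}/\ln^6 n$ sweeps, and hence at least $cn^{8/3}/\ln^6 n$ comparisons.*

## II. PROPERTIES OF THE LABELS

THE PLAN of the proof is as follows. We show that the distance from a worker $x$ to an under-exposed worker $u$ is nearly a function of $x$ plus a function of $u$. The best way to leave the over-exposed set then hardly depends on the destination, and so the paths collide at their beginnings. We also show that using up this best exit raises most labels, which must then be recomputed along a long path.

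Until Section VI the weights are exponential. We take $n$ large, let $C$ and $c$ denote positive absolute constants, write $z_+=\max(z,0)$, and put
$$\ell=\ln n,\quad \nu=n^{1/3},\quad \kappa=\lfloor \nu/\ell^3\rfloor,\quad K=\nu/\ell,\quad b=7/\nu^2,\quad \beta=4\ell^3/n .$$
We use the Chernoff bounds, in particular $\Pr(Z\ge z)\le 2^{-z}$ for a sum $Z$ of independent variables in $[0,1]$ and $z\ge 6\,\mathrm E Z$. Almost surely the weights are *generic*: no nonempty signed sum of distinct weights vanishes. Least-weight paths are then unique, and the paths $P_t(v)$ form a forest.

Let $S_t$ be the set of jobs held by $O_t$, and put
$$k_t=|U_t|,\qquad I_t=X-O_t-U_t,\qquad J_t=Y-S_t .$$
Then $|S_t|=k_t+|O_t|\le 2k_t$, and $g_t$ matches $I_t$ with $J_t$. If $z\in X-O_t$ and $P_t(z)$ begins with the vertices $o,y,x$, we call $(x,y)$ the *entry* of $z$.

A function $a$ on the vertices is *feasible* for $G|g$ if $a(v')-a(v)$ is at most the weight of each directed branch $(v,v')$. The branch is *tight* if equality holds. Put $a_{-1}=0$ on $X$ and $a_{-1}(y)=-\min_x w(x,y)$ on $Y$.

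**LEMMA 1.** *The function $a_{t-1}$ is feasible for $G|g_t$, we have $a_t\ge a_{t-1}$, and $a_t=0$ on $O_t$. No path $P_t(v)$ meets $O_t$ after its first vertex, and $S_{t+1}\subseteq S_t$. If $(x,y)$ is the entry of a worker of $U_t$, then $y\notin S_{t+1}$.*

*Proof.* The function $a_{-1}$ is feasible for $G|g_0$. If $a_{t-1}$ is feasible for $G|g_t$ and vanishes on $O_t$, there is no negative circuit, $a_t\ge a_{t-1}$, and $a_t=0$ on $O_t$. The function $a_t$ is feasible for $G|g_t$, and it stays feasible when tight paths are reversed. Since $O_{t+1}\subseteq O_t$, the induction continues.

A part of $P_t(v)$ joining two vertices of $O_t$ would have weight zero, contrary to genericity. Hence no job is ever moved to an over-exposed worker. Finally, let $o$ hold $y$, and consider the first listed path that begins with $(o,y)$. It shares no branch with an earlier path. So either it is used or $o$ has ceased to be over-exposed, and in both cases $y\notin S_{t+1}$. ∎

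Put $r(x,y)=w(x,y)-\min_{x'}w(x',y)$, and let $d_t(x,z)$ be the least weight of a path from $x$ to $z$ in $G|g_t$ that avoids $O_t$. The jobs of $S_t$ are still with their cheapest workers, so
$$a_t(z)=\min\{r(x,y)+d_t(x,z):\ x\in X-O_t,\ y\in S_t\}\qquad(z\in X-O_t).\tag{1}$$
We call $r(x,y)+d_t(x,z)$ the *offer* of $(x,y)$ to $z$. The entry of $z$ makes the least offer.

The sets $I_t$ and $J_t$ depend on the weights in a complicated way, so we study all candidates for them at once. A *frame* is a pair $(I,J)$ of subsets of opposite sides of $G$ with $|I|=|J|=N\ge n-4\kappa$. The $n$ vertices on the side of $I$, which may be either workers or jobs, are its *rows*. Let $i\mapsto j(i)$ be the minimum-weight matching of $I$ with $J$. Draw an *arc* from each $i\in I$ to each other row $i'$, with length
$$w(i',j(i))-w(i,j(i)).$$
There is no negative circuit. Let $d$ be the distance along arcs; it depends only on the weights at $J$. If $k_t\le\kappa$, then $(I_t,J_t)$ is a frame. By Lemma 1 its matching is the one in $g_t$, so its distance is $d_t$.

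A frame is *narrow* if $|d(i,i')|\le b$ for all $i\in I$ and all rows $i'$. The next lemma is an expansion argument of a standard kind; compare FRIEZE AND SORKIN.[13]

**LEMMA 2.** *With high probability,* (a) *all labels lie in $[-\beta,\beta]$, and all branches of $g_0$ and of the paths $P_t(v)$ have $w<\beta$; and* (b) *every frame is narrow.*

*Proof.* For $m\in\{1,\kappa\}$, call a branch $m$-light if its weight is at most $m\ell^2/n$. Let $E_m$ be the event that every nonempty set $A$ on either side has at least $\min(6m|A|,2n/3)$ neighbors through $m$-light branches. It fails with probability at most $\sum_{a\ge1}n^{7ma}e^{-ma\ell^2/3}=o(1)$. Put $\lambda=\lceil\log_2 n\rceil$, so that $2\lambda\le3\ell$.

Assume $E_1$ and fix $t$. Let $A_i$ be the set of workers with label at most $i\ell^2/n$. It contains $O_t$, so it holds at least $|A_i|$ jobs. The 1-light neighbors of these jobs lie in $A_{i+1}$. Hence $|A_\lambda|\ge 2n/3$.

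Let $B_i$ be the set of workers whose label is within $i\ell^2/n$ of the largest label on $X$. The 1-light neighbors of $B_i$ are held by workers of $B_{i+1}$. Hence $B_\lambda$ either meets $O_t$ or has at least $2n/3$ members. In both cases it meets $A_\lambda$, so $0\le a_t\le 3\ell^3/n$ on $X$. The label of a job is at most that of its worker and at least $a_{-1}(y)\ge-\ell^2/n$. A tight branch has $w(x,y)=a_t(x)-a_t(y)$. This gives (a).

Assume $E_\kappa$ and fix a frame. A $\kappa$-light branch $(i',j(i))$ gives an arc of length at most $1/(\ell\nu^2)$. Since $\min(6\kappa a,2n/3)-4\kappa\ge\min(2a,3n/5)$, at least $3n/5$ rows can be reached from any $i\in I$ by at most $\lambda$ such arcs. In the same way, any row $i'$ can be reached from at least $3n/5$ rows. Thus $d(i,i')\le3/\nu^2$.

There being no negative circuit, $d(i,i')\ge-3/\nu^2$ when $i'\in I$. A circuit through $i$ and another $\kappa$-light neighbor of $j(i)$ in $I$ shows that $w(i,j(i))\le4/\nu^2$. So every arc has length at least $-4/\nu^2$, and $d(i,i')\ge-b$ for all rows $i'$. ∎

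## III. RIGIDITY OF THE DISTANCES

A *POTENTIAL* of a frame is a function
$$D(i)=\min_{\rho\in R}\,[d(i,\rho)+\alpha(\rho)]\qquad(i\in I),$$
where $R$ is a nonempty set of at most $4\kappa$ rows, the *terminals*, and the real numbers $\alpha(\rho)$ are the *offsets*. The potential is *outer* if $R$ is disjoint from $I$.

For the next two lemmas, fix a frame, and fix the terminals and offsets of an outer potential $D$, with offsets in $[-b,b]$. Let $f(i)$ be the row following $i$ on the path that attains $D(i)$. Put $p_\rho=\alpha(\rho)$ for $\rho\in R$, and
$$p_i=D(i),\qquad q_i=p_i+w(i,j(i))\quad(i\in I),\qquad H(q)=\sum_{i\in I\cup R}(q-p_i)_+ .$$

We need the joint law of $(j,f,p,q)$, which we derive in the manner of references 11 and 12. Fix a bijection $j$ and a map $f:I\to I\cup R$ without circuits. The equations
$$w(i,j(i))=q_i-p_i,\qquad w(f(i),j(i))=q_i-p_{f(i)}$$
define a triangular change of variables, of determinant $\pm1$, between these $2N$ weights and $(p_i,q_i)_{i\in I}$. Up to a null set, $j$ and $f$ are the true matching and successor map exactly when $w(i',j(i))\ge q_i-p_{i'}$ for all $i\in I$ and $i'\in I\cup R$. Hence $(j,f,p,q)$ has density
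$$\prod_{i\in I}\mathbf 1[q_i\ge\max(p_i,p_{f(i)})]\,e^{-H(q_i)}.\tag{2}$$
Given $(j,f,p,q)$, the other weights are independent. For $i'\in I-\{i,f(i)\}$, the weight $w(i',j(i))$ is $(q_i-p_{i'})_+$ plus a mean-one exponential.

Let $p^*$ be the $\lceil3N/4\rceil$th smallest of the $p_i$, $i\in I$, and call $i\in I$ *high* if $q_i\ge p^*$. Let $\Omega_0$ be the event that every $p_i$ lies in $[-2b,2b]$. It occurs whenever the frame is narrow.

**LEMMA 3.** *Let $0<\delta\le1/2$. Given $(j,f,p,q)$, mark the high rows independently with probability $\delta$. Let $W$ be the set of $i\in I$ for which none of $i,f(i),f^2(i),\dots$ is marked. There is an absolute constant $C_1$ such that*
$$\Pr(\Omega_0\text{ and }|W|>C_1\nu/\delta^2)\le e^{-2K}.$$

*Proof.* We can only increase the measure of the event by admitting in (2) all maps $f:I\to I\cup R$. For such a map, let $W$ consist of the rows that reach $R$ without meeting a mark. Since $H'(q)$ counts the $p_z$ below $q$, summing the $i$th factor over $f(i)$ and integrating over $q_i$ gives $\pi_i=e^{-H(p_i)}$. We define $\pi_z$ for $z\in R$ by the same formula. In the enlarged measure, $p$ has density $N!\prod_{i\in I}\pi_i$, and given $p$ the rows choose $q_i$, $f(i)$ and their marks independently. The probability that $i$ is unmarked and $f(i)=z$ is
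$$Q(i,z)=\frac1{\pi_i}\int_{\max(p_i,p_z)}^\infty(1-\delta\,\mathbf 1[q\ge p^*])\,e^{-H(q)}\,dq .$$

We first discard irregular $p$. Put $V_i=\exp[-\sum_{i'\in I}(p_i-p_{i'})_+]$. On $\Omega_0$ we have $V_i/2\le\pi_i\le V_i$, because $16\kappa b\le\ln2$. If $\gamma_1,\dots,\gamma_{N-1}$ are the successive gaps between the ordered $p_i$, $i\in I$, then
$$\prod_{i\in I}V_i=\exp\Big[-\sum_{m}m(N-m)\gamma_m\Big].$$
So the measure $N!\prod V_i\,dp$, restricted to $|\min_I p_i|\le2b$, has mass $4bN^2\le n^2$. After normalization, the variables $\zeta_m=m(N-m)\gamma_m$ are independent mean-one exponentials. The ordered values of $-\ln V_i$ are zero and the partial sums of $\zeta_m/(N-m)$, and these sums are distributed as the order statistics of $N-1$ such exponentials. Thus one $V_i$ equals one, and the others are distributed as $N-1$ independent uniform variables on $[0,1]$.

Let $B=\{i\in I:V_i<K/N\}$. By the Chernoff bounds, outside a set of $p$ of measure $3n^2\,2^{-6K}$ we have
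$$|B|\le6K,\qquad \sum_{i\in I-B}1/V_i\le1+6N\ell,\qquad V_i\ge1/8\ \text{ when }p_i=p^* .$$
(For the middle inequality, use the variables $(K/N)V^{-1}\mathbf 1[V\ge K/N]$, which lie in $[0,1]$ and have mean at most $K\ell/N$.)

Fix such a $p$ in $\Omega_0$. Then $e^{-H(p^*)}\ge1/16$, so for every $z\in I\cup R$,
$$\sum_{i\in I}\pi_iQ(i,z)\le\int_{p_z}^\infty(1-\delta\,\mathbf 1[q\ge p^*])H'e^{-H}dq=\pi_z-\delta\min(\pi_z,e^{-H(p^*)})\le\Big(1-\frac\delta{16}\Big)\pi_z.\tag{3}$$
The average of $1/\pi_i$ over $I-B$ is at most $13\ell$. Since $1/\pi_i$ increases with $p_i$, the same is true of its average over those $i\in I-B$ with $p_i\le q$. Therefore
$$\sum_{i\in I-B}Q(i,z)\le13\ell\int_{p_z}^\infty H'e^{-H}dq=13\ell\,\pi_z.\tag{4}$$

Let $W'$ be the set of rows of $I-B$ that reach $R\cup B$ through unmarked rows of $I-B$, so that $W\subseteq W'\cup B$. Put $\Lambda=\delta/32$ and $\theta=\Lambda^2/(26\ell)$. Expand $(1+\theta)^{|W'|}=\sum_{A\subseteq W'}\theta^{|A|}$, and classify each $A$ by the forest of paths from $A$ to $R\cup B$. This expresses $\mathrm E(1+\theta)^{|W'|}$ as a sum over forests with roots $R\cup B$ and other vertices in $I-B$. A forest receives a factor $Q(i,z)$ for each arc, a factor $\theta$ for each nonroot leaf, and a factor $1+\theta$ for each other nonroot vertex.

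Let $\Gamma_z(m)$ be the corresponding sum over single trees with root $z\in I\cup R$ and height at most $m$, so that $\Gamma_z(0)=1$. Ignoring the requirement that subtrees be disjoint only adds terms. Hence
$$\Gamma_z(m+1)\le\prod_{i\in I-B}\big(1+Q(i,z)[(1+\theta)\Gamma_i(m)-1]\big).$$
If $\Gamma_i(m)\le e^{\Lambda\pi_i}$ for all $i$, the square bracket is at most $2\theta+\Lambda(1+\Lambda)\pi_i$. Then (3) and (4) give
$$\ln\Gamma_z(m+1)\le[\Lambda^2+\Lambda(1+\Lambda)(1-2\Lambda)]\,\pi_z\le\Lambda\pi_z .$$
So this bound holds for every height, and
$$\mathrm E(1+\theta)^{|W'|}\le e^{\Lambda(|R|+|B|)}\le e^K .$$
By Markov's inequality, $|W'|\le8K/\theta$ except with probability $e^{-3K}$. Now $8K/\theta+6K\le C_1\nu/\delta^2$, and the total measure discarded is at most $n^2(3\cdot2^{-6K}+e^{-3K})\le e^{-2K}$. ∎

By the *median* of a function on $I$ we mean its $\lceil N/2\rceil$th smallest value.

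**LEMMA 4.** *Fix also the terminals and offsets of a second potential $D'$, not necessarily outer, with offsets in $[-b,b]$. Let $\Delta=D'-D$ have median $\mu$. The probability that the frame is narrow and one of the following fails is at most $e^{-K}$.*

(a) $\sum_{i\in I}(\Delta(i)-\mu)_+\le C/\nu$.

(b) *There are rows $i,f(i),\dots,f^h(i)$ in $I$, with $h\ge c\nu$, on all of which $\Delta\le\mu+C/(\nu n)$.*

*Proof.* Condition on $(j,f,p,q)$ and on the weights at the rows outside $I$. For $i,i'\in I$, the *reduced length*
$$\sigma(i,i')=w(i',j(i))+p_{i'}-q_i$$
is nonnegative, and it is zero if $i'=f(i)$. The value $\Delta(i)$ is the minimum, over paths within $I$ that start at $i$, of the reduced length of the path plus a known quantity (possibly infinite) attached to its last row. In particular $\Delta(i)\le\sigma(i,i')+\Delta(i')$, and $\Delta(i)\le\Delta(f(i))$ when $f(i)\in I$.

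Condition further on $L=\{i:\Delta(i)\le\mu\}$ and on the reduced lengths of all arcs that start in $L$. Minimizing paths from $L$ stay in $L$, so these data determine $\mu$ and the values of $\Delta$ on $L$. The only information they give about the other arcs is that
$$\sigma(i,i')+\Delta(i')-\mu>0\qquad(i\notin L,\ i'\in L).\tag{5}$$
At least $N/4$ rows $i'\in L$ have $p_{i'}\le p^*$. If $i\notin L$ is high, then for each of these rows $i'\ne f(i)$ and $q_i\ge p_{i'}$. So $\sigma(i,i')$ was a mean-one exponential before the last conditioning. By lack of memory, the corresponding left sides of (5) are now independent mean-one exponentials.

For each high $i\notin L$, the least of these is at most $8\delta/N$ with probability at least $1-e^{-2\delta}\ge\delta$, where $0<\delta\le1/2$. Thin these independent events to probability exactly $\delta$ and use them as marks. Mark the high rows of $L$ by independent trials of probability $\delta$. Given $(j,f,p,q)$, the marks have the law required in Lemma 3, and every marked row has $\Delta\le\mu+8\delta/N$. Consequently
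$$\Delta(i)\le\mu+8\delta/N\qquad\text{for all }i\in I-W.\tag{6}$$

(a) Let $M(\delta)$ be the number of rows with $\Delta>\mu+8\delta/N$. Apply (6) and Lemma 3 to each power of two in $[1/(2\nu),1/2]$. This gives $M(\delta)\le4C_1\nu/\delta^2$ on $[1/\nu,1]$, and $M(\delta)\le4C_1\nu$ for $\delta\ge1$. In a narrow frame $\Delta-\mu\le8b$, so $M(\delta)=0$ for $\delta\ge7\nu$. Thus
$$\sum_i(\Delta(i)-\mu)_+=\frac8N\int_0^\infty M(\delta)\,d\delta\le\frac8N\Big(\frac N\nu+32C_1\nu^2\Big)\le\frac C\nu .$$

(b) Take $\delta=2\sqrt{C_1}/\nu$ and $h=\lfloor1/(4\delta)\rfloor$. Let $\Omega_1$ be the event that no row of the form $f^h(i)$ is marked. The path of any row contains at most $h$ rows of $I$ that are not of this form. So, given $(j,f,p,q)$ and $\Omega_1$, the expected size of $I-W$ is at most $Nh\delta\le N/4$, and $|W|\ge N/2$ with probability at least $1/2$. But $C_1\nu/\delta^2=n/4<N/2$, so Lemma 3 gives $\Pr(\Omega_0\cap\Omega_1)\le2e^{-2K}$. If some $f^h(i)$ is marked, then (6) applies to $i,f(i),\dots,f^h(i)$.

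The exceptional probabilities add up to $O(\ell)e^{-2K}\le e^{-K}$. ∎

**THEOREM 2.** *Let the weights be independent mean-one exponentials. There is an absolute constant $C_2$ such that, with high probability, every two outer potentials $D,D'$ of every frame satisfy*
$$\sum_{i\in I}|D'(i)-D(i)-\mu|\le\varepsilon=C_2\,n^{-1/3},\tag{7}$$
*where $\mu$ is the median of $D'-D$. The offsets are unrestricted.*

*Proof.* By Lemma 2 we may assume that all frames are narrow. Add a constant to each potential so that its least offset is $-b$. Terminals with offsets above $b$ then never attain the minimum, and we delete them. Rounding the offsets to multiples of $n^{-2}$ in $[-b,b]$ changes the sum in (7) by at most $4/n$.

There remain $n^{O(\kappa)}=e^{o(K)}$ choices of frame, terminals and offsets, so with high probability Lemma 4(a) holds for all of them. It bounds the sum of the positive parts of $D'-D-\mu$. Interchanging $D$ and $D'$ bounds the sum of the negative parts, because the median of $D-D'$ is at most $-\mu$. ∎

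We call a frame *rigid* if it is narrow and (7) holds for all its pairs of outer potentials. This property depends only on the weights at $J$. Let $\mathcal E$ be the event that Lemma 2(a) holds and all frames are rigid. It has high probability.

## IV. THE NUMBER OF LABELINGS

WE MUST next describe what the earlier cycles reveal about the jobs of $S_t$. Let the *history* $\mathcal F_t$ consist of $g_0,\dots,g_t$, the least weight at each job, and all weights at the jobs of $J_t$. It increases with $t$ and determines $d_0,\dots,d_t$.

**LEMMA 5.** *There is a function $\varphi_t\ge0$ on $X-O_t$, determined by $\mathcal F_t$, with the following property. Among the generic matrices with the given $g_0$, least weights, and weights at $J_t$, those that produce $g_0,\dots,g_t$ are exactly those with*
$$r(x,y)>\varphi_t(x)\qquad(x\in X-O_t,\ y\in S_t).\tag{8}$$
*Given $\mathcal F_t$, the differences $r(x,y)-\varphi_t(x)$ in* (8) *are independent mean-one exponentials.*

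*Proof.* Let $\tau<t$ and $u\in U_\tau$. By Lemma 1, the job in the entry of $u$ in cycle $\tau$ is not in $S_t$. So $a_\tau(u)$ is the least offer made with a job of $S_\tau-S_t$, and is determined by $\mathcal F_t$. Moreover,
$$r(x,y)>a_\tau(u)-d_\tau(x,u)\qquad(x\in X-O_\tau,\ y\in S_t).$$
Let $\varphi_t(x)$ be the largest of zero and all the right sides that occur for $x$. Then (8) is necessary.

Conversely, suppose that (8) holds and that the algorithm has reached $g_\tau$, where $\tau<t$. By (1), the workers of $U_\tau$ receive the same labels and paths as before. An admissible rule lists them in the same order, so the algorithm reaches $g_{\tau+1}$.

Given $g_0$ and the least weights, the $r(x,y)$ with $(x,y)\notin g_0$ are independent mean-one exponentials. The last assertion follows by lack of memory. ∎

**LEMMA 6.** *Suppose that $1\le k_t\le\kappa$ and that the frame $(I_t,J_t)$ is rigid. Given $\mathcal F_t$, the probability that $\mathcal E$ occurs and cycle $t$ makes more than $30\ell$ augmentations is at most $n^{-2}$.*

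*Proof.* Put $s=|S_t|$ and $\xi_x=\min_{y\in S_t}r(x,y)$. By Lemma 5, the $\xi_x-\varphi_t(x)$ are independent exponentials of rate $s$. For a function $F$ on $I_t$, define
$$A(F)=\sum_{x\in I_t}(F(x)-\varphi_t(x))_+ .$$
For each $u\in U_t$, choose $\alpha(u)$ so that $A(\alpha(u)-d_t(\cdot,u))=3\ell/s$. By (1), $a_t(u)>\alpha(u)$ requires $\xi_x>\alpha(u)-d_t(x,u)$ for all $x\in I_t$, which has probability $e^{-3\ell}$. So, except with probability $\kappa n^{-3}$, we have $a_t(u)\le\alpha(u)$ for all $u\in U_t$.

For nonempty $Z\subseteq U_t$, let $F_Z=\max_{u\in Z}[\alpha(u)-d_t(\cdot,u)]$. Then $-F_Z$ is an outer potential. By (7), according to the sign of $\mu$, at least one of $\sum(F_Z-F_{Z'})_+$ and $\sum(F_{Z'}-F_Z)_+$ is at most $\varepsilon$. Hence
$$A(F_{Z\cup Z'})\le\max[A(F_Z),A(F_{Z'})]+\varepsilon .$$
Repeated halving of $U_t$ now gives
$$sA(F_{U_t})\le3\ell+2\kappa\varepsilon\lceil\log_2\kappa\rceil=3\ell+o(1).$$

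Let $(x,y)$ be the entry of some $u\in U_t$. If $x\in I_t$, then $\xi_x=a_t(u)-d_t(x,u)\le F_{U_t}(x)$. If $x\in U_t$, then $x=u$, and $\xi_x\le\beta$ on $\mathcal E$. The number of workers $x$ satisfying their respective inequalities is a sum of independent indicators, with mean at most $sA(F_{U_t})+\kappa s\beta\le5\ell$. It exceeds $30\ell$ with probability at most $2^{-30\ell}$.

Each $x$ occurs in at most one entry, namely with the job that attains $\xi_x$. Paths with the same entry share a branch, so each entry yields at most one augmentation. ∎

It remains to exclude a single cycle that passes over the whole range covered by Lemma 6.

**LEMMA 7.** *Suppose that no worker holds more than $\ell$ jobs in $g_0$, and that $k_t>\kappa$. Given $\mathcal F_t$, we have $k_{t+1}\ge\kappa/(24\ell^2)$ except with probability $n^{-2}$.*

*Proof.* Put $s=|S_t|>\kappa$. Let $S'$ be the set of jobs of $S_t$ that occur in no entry of a worker of $U_t$. These jobs are not moved, and $|S'|\ge s-k_t=|O_t|\ge s/\ell$. By (1) and Lemma 5, the law of $S'$ is invariant under permutations of $S_t$. We may therefore couple $S'$ with a set $S''$ that contains each job of $S_t$ independently with probability $1/(2\ell)$, so that $S''\subseteq S'$ whenever $|S''|\le s/\ell$. This condition fails with probability at most $e^{-s/(6\ell)}$.

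Choose in advance at least $s/3$ disjoint pairs in $S_t$, each pair being held by one worker. Except with probability $e^{-s/(96\ell^2)}$, at least $s/(24\ell^2)$ of them lie in $S''$. Now $k_{t+1}$ is the total number of jobs that workers hold in excess of one, so it is at least the number of unmoved pairs. ∎

*Proof of Theorem 1(a) and (b) for exponential weights.* Step 1 gives the jobs to independent, uniformly chosen workers. So with high probability $k_0\ge n/3$ and no worker holds more than $\ell$ jobs. There are at most $n$ cycles, so with high probability $\mathcal E$ occurs and the conclusions of Lemmas 6 and 7 hold in every cycle. This proves (a).

Let $t_0$ be the first $t$ with $k_t\le\kappa$, and put $T=\lfloor\kappa/(1000\ell^3)\rfloor$. Then
$$k_{t_0+T}\ge\kappa/(24\ell^2)-30\ell T>0 .$$
Since $T\ge c\nu/\ell^6$, this proves (b). ∎

## V. THE NUMBER OF SWEEPS

TO SHOW that reuse of labels cannot prevent long labelings, we first prove that a typical late cycle raises most labels. Put $\eta=1/(\kappa\ell n)$. Call cycle $t$ *raising* if $a_{t+1}(z)\ge a_t(z)+\eta$ for at least $3n/4$ workers $z\in I_t$.

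**LEMMA 8.** *Suppose that $1\le k_t\le\kappa$. Given $\mathcal F_t$, the probability that $\mathcal E$ occurs, $k_{t+1}\ge1$, and cycle $t$ is not raising is at most $C/\ell$.*

*Proof.* We may assume that $(I_t,J_t)$ and all the frames $(I_t-\{z\},J_t-\{j(z)\})$ are rigid, since $\mathcal F_t$ decides this and $\mathcal E$ requires it. Let $u$ be the worker of least index in $U_t$, and fix $z\in I_t$.

In the frame $(I_t-\{z\},J_t-\{j(z)\})$, both $d_t(\cdot,z)$ and $d_t(\cdot,u)$ are outer potentials. The second has terminals $u$ and $z$, with offsets $0$ and $d_t(z,u)$. By (7), there is a number $\mu$ with $|\mu|\le2b$ such that the errors
$$e(x)=|d_t(x,z)-d_t(x,u)-\mu|$$
satisfy $\sum_{x\in I_t}e(x)\le\varepsilon+3b\le2\varepsilon$. The term $3b$ accounts for $x=z$.

To each pair $(x,y)\in I_t\times S_t$ attach the interval of radius $e(x)$ centered at its offer to $u$. This interval also contains its offer to $z$ less $\mu$. Call the pair whose interval has the least right end the *leader*. Call $z$ *secure* if every other interval lies more than $\eta$ to the right of the leader's.

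Given all the other values of $r$, a particular pair can be a nonleader that violates this condition only if $r(x,y)$ falls in an interval of length $2e(x)+\eta$. By Lemma 5, $r(x,y)$ has density at most one. So $z$ fails to be secure with probability at most $2\kappa(4\varepsilon+n\eta)\le C/\ell$. By Markov's inequality, at least $3n/4$ workers are secure, except with probability $C/\ell$.

Except with probability $2\kappa\beta$, all $r(u,y)$ with $y\in S_t$ exceed $\beta$. On $\mathcal E$ the entry of $u$ then lies in $I_t\times S_t$. It is therefore the entry of every secure $z$, and every other offer to such a $z$ exceeds $a_t(z)+\eta$. By Lemma 1, the job of this entry is not in $S_{t+1}$.

Now apply Lemma 5 at time $t+1$. Except with probability $2\kappa n\eta=2/\ell$,
$$r(x,y)>\varphi_{t+1}(x)+\eta\qquad(x\in X-O_{t+1},\ y\in S_{t+1}).$$
Lower the weights of all these pairs by $\eta$. The new matrix is almost surely generic, and by Lemma 5 it produces the same $g_0,\dots,g_{t+1}$. It also has the same $d_t$ and $d_{t+1}$. By (1), the label of a secure $z$ in cycle $t$ is unchanged, while its label in cycle $t+1$ is lowered by $\eta$. Lemma 1, applied to the new matrix, gives $a_{t+1}(z)-\eta\ge a_t(z)$. ∎

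*Proof of Theorem 1(c) for exponential weights.* The time $t_0$ is a stopping time for the histories. By Lemma 8 and Markov's inequality, with high probability at least $T/2$ of the cycles $t_0\le t<t_0+T$ are raising. We show that each of these is followed by a labeling with at least $c\nu$ sweeps.

For such a $t$, consider the frame $(J_{t+1},I_{t+1})$, whose rows are jobs. Its arc from $i$ to $i'$ is the reverse of the path $i',j(i),i$ in $G|g_{t+1}$, and has the same weight. Hence $a_{t+1}$, restricted to $J_{t+1}$, is an outer potential $D$. Its terminals are the jobs $y\in S_{t+1}$, with offsets $-w(o(y),y)$, where $o(y)$ holds $y$. The row $f(i)$ is the job preceding $i$ on $P_{t+1}(i)$.

The old labels $a_t$ also form a potential $D'$ of this frame. Take as terminals $S_{t+1}$ and the last jobs of the paths reversed in cycle $t$, with their old labels as offsets. There are at most $3\kappa$ of them. Feasibility gives $D'\ge a_t$. For equality we need, for each $y\in J_{t+1}$, a path in $G|g_{t+1}$ from a terminal to $y$ that is tight for $a_t$ and avoids $O_{t+1}$. There are two cases.

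1. If $P_t(y)$ has no reversed branch and starts in $O_{t+1}$, use the part of it that begins with its first job.
2. Otherwise, let $v$ be the last vertex of $P_t(y)$ that lies on a reversed path. Follow that reversed path from its terminal job back to $v$, and then follow $P_t(y)$.

With high probability, Lemma 4(b) holds for every pair $D,D'$ that can arise in this way. To see this, fix a frame $(I,J)$ whose rows are jobs, the two terminal sets, and a map $o$ from the terminals of $D$ to $X-J$. The offsets $-w(o(y),y)$ are independent of the weights at $J$, so we may condition on them. On $\mathcal E$, all the offsets that arise lie in $[-b,b]$. Round those of $D'$ to multiples of $n^{-2}$; this leaves $f$ unchanged and alters $\Delta-\mu$ by at most $2n^{-2}$. There are again only $n^{O(\kappa)}=e^{o(K)}$ choices.

For $y\in J_{t+1}$, the branch joining $y$ to its worker $z$ in $g_{t+1}$ is tight for both $a_t$ and $a_{t+1}$. So $\Delta(y)=a_t(z)-a_{t+1}(z)$. Since cycle $t$ is raising,
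$$\mu\le-\eta\le-\ell^2/(\nu n).$$
Lemma 4(b) therefore gives at least $c\nu$ consecutive jobs on one path $P_{t+1}(i)$ with $\Delta<0$. The labels of these jobs and of their workers have strictly increased, so none of them can be reused.

Least-weight paths are unique, so each of these vertices receives its final label only after its predecessor on the path has done so. One sweep can thus finish at most one of these jobs. Labeling $t+1$ takes at least $c\nu$ sweeps, and the total is at least $c\nu T/2$, which is of order $n^{2/3}/\ell^6$. ∎

## VI. EXTENSION TO UNIFORM WEIGHTS

THE EVENTS used to count augmentations, labelings and sweeps depend only on the subgraphs $g_t$, the labels $a_t$ and the paths $P_t$. It suffices to couple the two kinds of weights so that these objects agree with high probability.

Replace every weight $w$ by $\min(w,\beta)$. For one branch, the chi-square divergence of the truncated exponential law from the truncated uniform law is
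$$\int_0^\beta(1-e^{-z})^2dz+\frac{(e^{-\beta}-1+\beta)^2}{1-\beta}\le\beta^3 .$$
For the whole matrix it is at most $(1+\beta^3)^{n^2}-1=o(1)$. Hence the total variation distance tends to zero, and the truncated matrices can be made equal with high probability.

The event $E_1$ in the proof of Lemma 2 depends only on the truncated matrix, and it implies Lemma 2(a) for any generic matrix. So with high probability both runs use only branches of weight less than $\beta$, on which the matrices agree. They start with the same $g_0$, and by induction they have the same labels, paths, lists and subgraphs in every cycle. This completes the proof of Theorem 1. ∎

## VII. CONCLUSIONS

ON RANDOM problems, augmenting along many paths of one least-weight forest does not reduce the number of labelings to a power of $\ln n$. Near the end, the paths to all the under-exposed workers begin in only $O(\ln n)$ ways. Under the hypotheses of Theorem 1, any implementation that examines every branch in each labeling needs at least $n^{7/3-o(1)}$ operations, which is polynomially more than Karp's method. With full sweeps, at least $n^{8/3-o(1)}$ comparisons are needed, so the extrapolation to $n^{2.5}$ fails for that form of the algorithm.

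The sweep bound does not apply to a program that scans only the vertices whose labels have changed, and reference 1 does not describe its program in enough detail to tell which kind was used. Our results are asymptotic and concern continuous weights, so they do not conflict with the measurements for $n\le50$. We have no matching upper bound on the number of labelings, and we have not treated degree constraints greater than one.
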